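# Generalized Alpha-Beta Divergences between Probability Densities on Infinite Alphabets: Shifted Convexity and a Nonlocal Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized alpha-beta (GAB) divergence is specified by two hyperparameters and a generating function $\psi$. For $\alpha+\beta\notin\{0,1\}$, the existing characterization treats smooth $\psi$ and sub-probability densities, and requires $\psi(e^t)$ to be strictly increasing and convex. We characterize $\psi$, on the interior of the range of $\int p^{\alpha+\beta}$, when the arguments are probability densities on an infinite alphabet with a $\sigma$-finite dominating measure. No regularity is assumed unless the divergence itself involves $\psi'$. Outside one exceptional regime, the necessary and sufficient condition is that $\psi(c+e^t)$ be strictly increasing and convex (strictly convex in one quadratic case), for an explicit constant $c$. In particular, $c=1$ for counting measure when $0<\alpha+\beta<1$, which yields new divergences. The exceptional regime consists of finite measures with $1<\alpha+\beta\le2$ and $\max(\alpha,\beta)>1$. There we obtain an exact criterion for nonatomic measures, and show that validity is not a local property of $\psi$ when $\alpha+\beta<2$ and $\alpha\beta\ne0$.

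**Keywords:** Alpha-beta divergence; Geometric convexity; Hölder's inequality; Tsallis entropy.

## 1 Introduction

The balance between robustness and efficiency in minimum divergence estimation is governed by the choice of the divergence. Standard choices include the density power divergence [Basu et al., 1998], its logarithmic version [Jones et al., 2001], the bridge divergences [Kuchibhotla et al., 2019] and the alpha-beta divergence [Cichocki et al., 2011]. Each of them applies one function $\psi$ to the three integrals $\int p^{\alpha+\beta}$, $\int q^{\alpha+\beta}$ and $\int p^\alpha q^\beta$, and combines the results linearly.

Ray et al. [2023] determined the admissible functions for Lebesgue measure on $\mathbb R$, when one hyperparameter equals 1 and the other is positive. Roy et al. [2025] developed the full GAB family. For $\alpha+\beta\notin\{0,1\}$ they arrived at the same condition, namely that $\psi$ be strictly increasing and *geometrically convex*, i.e., that $\psi(e^t)$ be convex. This condition now defines the class over which optimal estimators are sought [Roy et al., 2026].

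In inference, however, both arguments have total mass one, and the dominating measure is fixed by the problem. We show that the answer then depends on both the measure and the hyperparameters. Our results, all for infinite alphabets, are as follows.

1. Outside the exceptional regime, and for $\alpha+\beta\notin\{0,1\}$, Theorem 3.2 gives the exact condition without the earlier smoothness assumption (unless $\alpha\beta=0$). In some cases probability densities alone force geometric convexity. In the others, including discrete distributions with $0<\alpha+\beta<1$, the valid class is strictly larger.
2. The larger classes arise from a shifted form of Hölder's inequality and of its reverse (Proposition 3.3).
3. In the exceptional regime, Theorem 3.7 gives the exact condition for nonatomic measures. When $\alpha+\beta<2$ and $\alpha\beta\ne0$, no local condition can replace it (Theorem 3.6). When $\alpha+\beta=2$ and $\alpha\beta\le0$, it reduces to convexity relative to an explicit non-logarithmic function (Corollary 3.8).

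Section 2 fixes the notation and reviews earlier work. Section 3 states the results and constructs new divergences, and Section 4 lists the cases left open. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

Let $\mu$ be a $\sigma$-finite measure on an alphabet $\mathcal A$. Throughout, the alphabet is *infinite*, meaning that it contains infinitely many disjoint sets of positive measure. Let $\mathcal E=\{E:0<\mu(E)<\infty\}$ and $U_E=\mathbf 1_E/\mu(E)$. Either $\inf_{\mathcal E}\mu(E)=0$ or $\sup_{\mathcal E}\mu(E)=\infty$. A *density* always means a probability density with respect to $\mu$, and densities that agree almost everywhere are identified.

Put $s=\alpha+\beta$ and, if $s\ne0$, $\lambda=\alpha/s$. Interchanging $\alpha$ and $\beta$ merely interchanges the arguments of the divergence, so **we assume $\lambda\ge1/2$**. For $u,v>0$, let

$$
D(u,v)=\begin{cases}\dfrac{\lambda u+(1-\lambda)v-u^\lambda v^{1-\lambda}}{\lambda(1-\lambda)},&\lambda\ne1,\\[2mm] u\ln(u/v)-u+v,&\lambda=1.\end{cases}
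$$

On the axes, $D(0,v)=v/\lambda$ for $v\ge0$. For $u>0$, $D(u,0)$ equals $u/(1-\lambda)$ if $\lambda<1$ and $\infty$ otherwise. The function $D$ is nonnegative, lower semicontinuous and homogeneous of degree one, and it vanishes only when $u=v$.

The *triple* of a pair of densities is

$$
(X,Y,H)=\Big(\int p^s,\ \int q^s,\ \int D(p^s,q^s)\Big).
$$

A finite triple that arises in this way is called *attained*. For such a triple,

$$
Z:=\lambda X+(1-\lambda)Y-\lambda(1-\lambda)H=\int p^\alpha q^\beta ,
$$

where the integrand is zero wherever $p=0$. If $s<0$, then $p+p^s\ge1$, so $X<\infty$ requires $\mu$ to be finite. We therefore assume that $\mu$ is finite whenever $s<0$.

### 2.2 The GAB divergence

For $s\ne0$, the divergence of Roy et al. [2025] is $d(p,q)=s^{-2}\Delta_\psi(X,Y,H)$, where

$$
\Delta_\psi(X,Y,H)=\begin{cases}\dfrac{\lambda\psi(X)+(1-\lambda)\psi(Y)-\psi(Z)}{\lambda(1-\lambda)},&\lambda\ne1,\\[2mm] \psi'(X)(H+X-Y)-\psi(X)+\psi(Y),&\lambda=1.\end{cases}\tag{1}
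$$

If $\psi$ is strictly increasing (with $\psi'>0$ when $\lambda=1$), then $\Delta_\psi$ is strictly increasing in $H$.

For $s\notin\{0,1\}$, define the interval $J=(a,b)$ by

$$
a=\inf_{\mathcal E}\mu(E)^{1-s},\quad b=\sup_{\mathcal E}\mu(E)^{1-s}\quad(s>0);\qquad a=\mu(\mathcal A)^{1-s},\quad b=\infty\quad(s<0).
$$

Every density satisfies $a\le\int p^s\le b$. This follows from Jensen's inequality when $\mu$ is finite, and from the bound $p\le1/\inf_{\mathcal E}\mu(E)$ when this infimum is positive. Every value in $J$ occurs, by Lemma A.2.

**Definition.** Let $s\notin\{0,1\}$ and let $\psi:J\to\mathbb R$ be any function, assumed to be $C^1$ only if $\lambda=1$. We call $\psi$ *valid* if $d(p,q)>0$ for all densities $p\ne q$ with $H<\infty$ and $X,Y,Z\in J$.

The identity $d(p,p)=0$ is automatic. Pairs for which one of $X,Y,Z$ falls outside $J$ are considered in Corollary 3.4.

### 2.3 Existing results

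Theorem 4.2 of Roy et al. [2025] takes $\psi\in C^1([0,\infty))$ and $s\notin\{0,1\}$. It characterizes nonnegativity on sub-probability densities by strict monotonicity and geometric convexity. The authors remark, without proof, that smoothness can be removed. Ray et al. [2023] need no smoothness in their one-parameter setting, and Kobayashi [2025] discusses that setting for nonnegative functions. On unnormalized domains, proportional pairs give equality in Hölder's inequality and so force geometric convexity. Distinct probability densities are never proportional.

The closest result to our Proposition 3.3 is the excess Hölder inequality of Pinelis [2018]. For densities with respect to a probability measure and $1<s\le2$, it states that

$$
\int p^{s-1}q-1\le\Big(\int p^s-1\Big)^{(s-1)/s}\Big(\int q^s-1\Big)^{1/s}.
$$

Pinelis also shows that it fails for $s>2$. We recover this inequality by a different argument.

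## 3 Theoretical analysis of the GAB divergence

### 3.1 Characterization by shifted convexity

We first dispose of the elementary case $s=1$, in which $X=Y=1$.

**Theorem 3.1.** *Let $s=1$ and $\psi:[0,\infty)\to\mathbb R$, differentiable at 1 if $\alpha\beta=0$. Then $d(p,q)>0$ for all $p\ne q$ with $H<\infty$ if and only if*

1. *$\psi(z)<\psi(1)$ for all $0\le z<1$, when $\alpha\beta>0$;*
2. *$\psi(z)>\psi(1)$ for all $z>1$, when $\alpha\beta<0$;*
3. *$\psi'(1)>0$, when $\alpha\beta=0$.*

Thus monotonicity near 1, the condition stated in Theorem 4.1 of Roy et al. [2025], does not suffice by itself when $\alpha\beta\neq0$.

Now let $s\notin\{0,1\}$. We call $(\mu,\alpha,\beta)$ *exceptional* if

$$
\mu(\mathcal A)<\infty,\qquad 1<s\le2,\qquad \max(\alpha,\beta)>1,
$$

and *quadratic* if $\mu(\mathcal A)<\infty$ and $\alpha=\beta=1$. Define the shift

$$
c=\begin{cases}a,&0<s\le2,\\0,&s<0\text{ or }s>2.\end{cases}
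$$

**Theorem 3.2.** *Let $s\notin\{0,1\}$ and suppose that $(\mu,\alpha,\beta)$ is not exceptional. Then $\psi$ is valid if and only if*

$$
\Phi(t)=\psi(c+e^t)
$$

*is strictly increasing and convex on $\{t:c+e^t\in J\}$. In the quadratic case, "convex" is to be replaced by "strictly convex".*

Table 1 lists the outcome for the three standard measures.

*Table 1: The valid generating functions are the strictly increasing convex functions of the last column (strictly convex in the quadratic case).*

| Measure | Hyperparameters | $J$ | Function |
|---|---|---|---|
| Lebesgue on $\mathbb R^n$ | $s>0,\ s\ne1$ | $(0,\infty)$ | $\ln x$ |
| Counting on $\mathbb N$ | $s>1$ | $(0,1)$ | $\ln x$ |
| Counting on $\mathbb N$ | $0<s<1$ | $(1,\infty)$ | $\ln(x-1)$ |
| Lebesgue on $[0,1]$ | $s<0$ or $s>2$ | $(1,\infty)$ | $\ln x$ |
| Lebesgue on $[0,1]$ | $0<s<1$ | $(0,1)$ | $\ln x$ |
| Lebesgue on $[0,1]$ | $s>1,\ \alpha,\beta\le1$ | $(1,\infty)$ | $\ln(x-1)$ |

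Sufficiency rests on the following inequality.

**Proposition 3.3.** *Under the assumptions of Theorem 3.2, any densities $p\ne q$ with $X,Y<\infty$ satisfy*

$$
H\ge D(X-c,Y-c).\tag{2}
$$

*The inequality is strict if $X,Y>c$, except possibly in the quadratic case.*

For example, take probability vectors with finite power sums, and let $\alpha,\beta>0$ with $s<1$. Then (2) reads

$$
\sum_i p_i^\alpha q_i^\beta-1\le\Big(\sum_i p_i^s-1\Big)^{\alpha/s}\Big(\sum_i q_i^s-1\Big)^{\beta/s}.
$$

Up to the factor $1-s$, the quantities in parentheses are the Tsallis entropies of order $s$. When $\alpha\beta<0$, $0<s<1$ and both entropies are positive, the inequality is reversed.

For a monotone $\psi$ given on the whole half-line, the restriction $X,Y,Z\in J$ can be removed.

**Corollary 3.4.** *Under the assumptions of Theorem 3.2, let $\psi$ be continuous and strictly increasing on $(0,\infty)$, with $\psi(0)=\psi(0+)\ge-\infty$. If $\lambda=1$, let $\psi$ be $C^1$ with $\psi'>0$. If $\alpha\beta>0$ or $J=(c,\infty)$, the condition of Theorem 3.2 is equivalent to $d(p,q)>0$ for all $p\ne q$ with a finite triple. In the remaining cases, convexity of $\Phi$ on $\mathbb R$ is sufficient for this conclusion.*

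Finally, let $\mu$ be a probability measure and $\alpha=-\beta\ne0$. The limiting form of the divergence is

$$
\alpha^2d(p,q)=\psi\Big(\int e^R\Big)-\psi(1)-\psi'(1)\int R,\qquad R=\alpha\ln(p/q).
$$

**Theorem 3.5.** *In this setting, let $\psi\in C^1((0,\infty))$. Then $d(p,q)>0$ for all positive densities $p\ne q$ with $R$ and $e^R$ integrable if and only if $\psi'(1)>0$ and $\psi(x)\ge\psi(1)+\psi'(1)\ln x$ for all $x>0$.*

For $\alpha=\beta=0$ the divergence is $\frac12\psi'(1)\int\ln^2(p/q)$, and the condition is plainly $\psi'(1)>0$.

### 3.2 The exceptional regime

Here $\alpha>1$ and $\beta<1$. We normalize $\mu(\mathcal A)=1$, which only replaces $\psi(x)$ by $\psi(ax)$, so that $J=(1,\infty)$. The next result shows that the criterion of Theorem 3.2 fails in every exceptional case.

**Theorem 3.6.** *Let $\mu$ be a probability measure, $\alpha>1$ and $1<s\le2$.*

1. *The function $\ln(x-1)$ is not valid.*
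2. *If moreover $s<2$ and $\beta\ne0$, every point of $J$ has a neighborhood on which $\ln(x-1)$ coincides with some valid generating function.*

In the situation of part 2, validity is therefore not a local property. No differential inequality, and no convexity condition after a change of variable, can characterize it.

An exact criterion is nevertheless available. For $0<m<r<1$, put

$$
T(m,r)=m^{1-s}\big(1,\ r^s,\ D(1,r^s)\big)+(1-m)^{1-s}(1-r)^s\big(0,\ 1,\ 1/\lambda\big).
$$

This is the triple of $p=U_E$ and $q=rU_E+(1-r)U_{E^c}$ when $\mu(E)=m$. Also put $S(u,v)=(u,v,D(u,v))$ for $u,v>0$. For $T(m,r)$ we have $X,Y>1$ and $Z=m^{1-s}r^\beta>1$. Adding $S(u,v)$ increases each of $X,Y,Z$.

**Theorem 3.7.** *Let $\mu$ be a nonatomic probability measure, $\alpha>1$ and $1<s\le2$. Then $\psi$ is valid if and only if the following conditions hold.*

1. *$\psi(1+e^t)$ is strictly increasing and convex on $\mathbb R$.*
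2. *$\Delta_\psi(T(m,r))>0$ for all $0<m<r<1$.*
3. *If $s<2$, then $\Delta_\psi(T(m,r)+S(u,v))\ge0$ for all $0<m<r<1$ and $u,v>0$.*

On one boundary ray these conditions reduce again to a convexity requirement, now with a change of variable that depends on $\alpha$.

**Corollary 3.8.** *Let $\mu$ be a nonatomic probability measure, $s=2$ and $\alpha\ge2$. Then $\psi$ is valid if and only if it is a strictly increasing convex function of*

$$
\theta_\alpha(x)=\int_1^x t^{1/\alpha-1}(t-1)^{-1/\alpha}\,dt .
$$

### 3.3 Construction of new divergences

Consider counting measure with $0<s<1$, or a probability measure with $1<s<2$ and $\alpha,\beta\le1$. By Theorem 3.2, the functions

$$
\psi(x)=(x-1)^\phi\quad(0<\phi<1),\qquad \psi(x)=\ln(x-\gamma)\quad(0<\gamma\le1)
$$

are valid. None of them is geometrically convex, because $x\psi'(x)$ decreases near 1. The second family continues the bridge generating functions beyond their logarithmic endpoint. For $\alpha\beta\ne0$, Corollary 3.4 applies to the first family once it is extended as $\operatorname{sgn}(x-1)|x-1|^\phi$.

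On $[0,1]$ with $(\alpha,\beta)=(2,0)$, Corollary 3.8 supplies the generating function $\theta_2(x)=2\operatorname{arccosh}\sqrt x$. It also fails to be geometrically convex.

## 4 Discussion

For probability densities, geometric convexity is the correct requirement only for some measures and hyperparameters. Two cases remain without an exact criterion: a fixed finite alphabet, and measures with atoms in the exceptional regime. We have also not studied the estimators generated by the new divergences. It would be interesting to know whether the optimal choices found by Roy et al. [2026] remain optimal over the larger classes.

## Appendix A: Proofs

### A.1 Auxiliary lemmas

For $\lambda\ne1$, let $(x_0,x_1,x_2,\kappa)$ denote $(Z,X,Y,\lambda)$ if $\lambda<1$, and $(X,Z,Y,1/\lambda)$ if $\lambda>1$. Then $0<\kappa<1$, and $\Delta_\psi$ is a positive multiple of

$$
\kappa\psi(x_1)+(1-\kappa)\psi(x_2)-\psi(x_0).\tag{3}
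$$

**Lemma A.1.** *Fix a triple with $X,Y,Z\in J$.*

1. *Let $\theta\in C^1(J)$, and let $\chi$ be strictly increasing and convex on an open interval containing $\theta(J)$ (and $C^1$ if $\lambda=1$). If $\Delta_\theta>0$, then $\Delta_{\chi\circ\theta}>0$.*
2. *For $\theta(x)=\ln(x-c)$, the sign of $\Delta_\theta$ is that of $H-D(X-c,Y-c)$.*

*Proof.* For $\lambda\ne1$, part 1 follows from (3). Part 2 follows because $H=D(X-c,Y-c)$ corresponds to

$$
Z=c+(X-c)^\lambda(Y-c)^{1-\lambda}.\tag{4}
$$

For $\lambda=1$, the tangent inequality gives $\Delta_{\chi\circ\theta}\ge\chi'(\theta(X))\Delta_\theta$. In part 2, $\Delta_\theta=[H-D(X-c,Y-c)]/(X-c)$. ∎

The next two lemmas follow the plan of Ray et al. [2023], who obtain monotonicity first and then convexity through limits. Our test densities are different.

**Lemma A.2.** *Let $s\notin\{0,1\}$. Every point of $J$ equals $\int p^s$ for a step density $p$, which may be taken positive if $\mu$ is finite. Every valid $\psi$ is strictly increasing.*

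*Proof.* Fix $\bar x\in J$. We can choose disjoint $E_1,\dots,E_n\in\mathcal E$, with $n\ge3$ and covering $\mathcal A$ if $\mu$ is finite, such that

$$
N(\pi)=\int\Big(\sum_i\pi_iU_{E_i}\Big)^s=\sum_i\pi_i^s\mu(E_i)^{1-s}
$$

takes values on both sides of $\bar x$ on the open simplex. For $s>0$, take $E,F\in\mathcal E$ with $\mu(E)^{1-s}<\bar x<\mu(F)^{1-s}$, and let both be unions of cells. For $s<0$, any partition works, since $N$ has minimum $a$ and is unbounded.

The level set $\{N=\bar x\}$ separates a simplex of dimension at least two, so it has more than one point. The only critical point of $N$ is $\pi_i\propto\mu(E_i)$. Hence the level set contains a regular point. Local coordinates there give a continuous injective family of step densities $p_{x,\tau}$, for $|x-\bar x|\le\varepsilon$ and $0\le\tau\le1$, with $\int p_{x,\tau}^s=x$.

For the pair $(p_{x,\tau},p_{x,0})$, the value of $H$ is continuous, zero at $\tau=0$, and positive at $\tau=1$. So there is $h_0>0$ such that $(x,x,h)$ is attained whenever $|x-\bar x|\le\varepsilon$ and $0<h\le h_0$. After decreasing $h_0$ to keep $Z\in J$, validity gives

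$$
\frac{\psi(x)-\psi(x-\lambda(1-\lambda)h)}{\lambda(1-\lambda)}>0
$$

for all these $x$ and $h$, or $\psi'(x)>0$ if $\lambda=1$. Thus $\psi$ is strictly increasing near every point of $J$. ∎

**Lemma A.3.** *Let $s\notin\{0,1\}$. Put $c_0=a$ if $s>0$ and $c_0=0$ if $s<0$. If $\psi$ is valid, then $\Phi_0(t)=\psi(c_0+e^t)$ is convex. In particular, $\psi$ is continuous.*

*Proof.* Choose disjoint $E_n,F_n\in\mathcal E$ as follows.

- If $s>0$, let $\mu(E_n)^{1-s}\to a$ and $b_n:=\mu(F_n)^{1-s}\to b$. The ratio of the smaller measure to the larger tends to zero, so we may remove the smaller set from the larger to make them disjoint.
- If $s<0$, let $\mu(E_n)\to0$ and $F_n=E_n^c$, so that $b_n:=\mu(F_n)^{1-s}\to a$.

Given $x,y\in J$, put $u_n=((x-c_0)/b_n)^{1/s}$ and $v_n=((y-c_0)/b_n)^{1/s}$. These positive sequences have limits in $[0,1)$. If $c_0>0$, then $b=\infty$ and both limits are zero. For large $n$, the densities $u_nU_{F_n}+(1-u_n)U_{E_n}$ and $v_nU_{F_n}+(1-v_n)U_{E_n}$ have the triple

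$$
S(x-c_0,y-c_0)+\mu(E_n)^{1-s}S\big((1-u_n)^s,(1-v_n)^s\big),
$$

which tends to $(x,y,D(x-c_0,y-c_0))$.

If $\lambda=1$, passing to the limit gives $\Phi_0(t')\ge\Phi_0(t)+\Phi_0'(t)(t'-t)$, which is convexity. If $\lambda\ne1$, it gives

$$
\frac{\lambda\Phi_0(t)+(1-\lambda)\Phi_0(t')-\Phi_0(\lambda t+(1-\lambda)t')}{\lambda(1-\lambda)}\ge0\tag{5}
$$

whenever the three arguments are continuity points in the domain of $\Phi_0$.

By Lemma A.2 there are only countably many discontinuities. Hence (5) holds for almost every small common translate of $(t,t')$, and so it holds for mollifications of $\Phi_0$. Letting $t'\to t$ shows that these have nonnegative second derivatives. They converge to $\Phi_0$ on a dense set, and therefore converge locally uniformly to a convex function. A monotone function that agrees with a continuous function on a dense subset of an open interval agrees with it everywhere. ∎

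**Lemma A.4.** *Let $\psi$ be valid and let $\theta\in C^2(J)$ with $\theta'>0$. Suppose that for each $x\in J$ there are attained triples such that, as $\tau\downarrow0$,*

$$
X-x=O(\tau),\qquad X-Y=\sigma\tau+o(\tau),\qquad H=-\frac{\theta''(x)}{2\theta'(x)}\sigma^2\tau^2+o(\tau^2)
$$

*for some $\sigma\ne0$. Then $\psi$ is a convex function of $\theta$.*

*Proof.* By Lemma A.3, the right derivative $\psi'$ is a nondecreasing function divided by $x-c_0$. It is therefore differentiable almost everywhere, and the singular part of the measure $d\psi'$ is nonnegative. At a point of differentiability, Taylor expansion of (1) gives

$$
0\le\Delta_\psi=\psi'(x)H+\tfrac12\psi''(x)(X-Y)^2+o(\tau^2).
$$

So $\psi''\ge\psi'\theta''/\theta'$ almost everywhere. Together with the sign of the singular part, this shows that $\psi'/\theta'$ is nondecreasing. ∎

The last lemma contains the computation that separates the regimes. Let $k(u)=D(u,1)-Au-B$ be nonnegative on $(0,\infty)$, where $A,B\in\mathbb R$. Define

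$$
\tilde k=k-uk',\qquad w=su^{\lambda-1}k+(s-1)k'\tilde k .
$$

Since $k''=u^{\lambda-2}$ and $\tilde k'=-u^{\lambda-1}$, differentiation gives

$$
w'=u^{\lambda-2}g,\qquad g=(1-\beta)uk'+(\alpha-1)\tilde k=(\alpha-1)k+(2-s)uk'.\tag{6}
$$

For $G(t)=k(t^s)$, we also have

$$
sGG''-(s-1)(G')^2=s^2t^{s-2}w(t^s).\tag{7}
$$

**Lemma A.5.**

1. *Suppose that $0<s<1$, or that $s>1$ and $\alpha,\beta\le1$. Then $f(t)=D(t^s,1)^{1/s}$ is convex on $[0,\infty)$, and strictly convex unless $\alpha=\beta=1$.*
2. *Suppose that $\alpha>1$ and $1<s\le2$, and let $L(\xi,\eta)=\eta^sk(\xi^s/\eta^s)$ on $(0,\infty)^2$. The set where the Hessian of $L$ is positive semidefinite is convex. The Hessian is singular only on finitely many rays from the origin.*

*Proof.* For part 1, take $A=B=0$. Then $k'<0<\tilde k$ on $(0,1)$, the signs are reversed on $(1,\infty)$, and $w(1)=0$. If $s<1$, both terms of $w$ are positive for $u\ne1$. If $s>1$ and $\alpha,\beta\le1$, then (6) shows that $w'$ has the sign of $u-1$, unless $\alpha=\beta=1$, when $w\equiv0$.

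By (7), $f''(t)$ has the sign of $w(t^s)$ for $t\ne1$. Since $f$ is continuous, decreasing on $[0,1]$ and increasing afterwards, part 1 follows.

For part 2, Euler's relation shows that the Hessian form at $(t,1)$, in the basis $(1,0),(t,1)$, has the matrix

$$
\begin{pmatrix}G''&(s-1)G'\\(s-1)G'&s(s-1)G\end{pmatrix}.
$$

By (7), it is singular exactly when $w(t^s)=0$, and positive semidefinite exactly when $w(t^s)\ge0$. (At a zero of $G$ we have $G'=0$, $G''\ge0$ and $w=0$.) Next,

$$
g'=(1-\beta)k'+(2-s)u^{\lambda-1},\qquad g''=(2\lambda-1)u^{\lambda-2}>0 .
$$

So $g$ has at most two zeros, and $w$ has finitely many.

It remains to show that $\{w\ge0\}$ is an interval. If it were not, $w$ would have a negative local minimum, at which $g=0$ and $g'\ge0$. If $s=2$, then $g=0$ gives $k=0$, hence $k'=0$ and $w=0$. If $s<2$, then $g=0$ gives

$$
k=-\frac{(2-s)uk'}{\alpha-1},\qquad \tilde k=-\frac{(1-\beta)uk'}{\alpha-1}.
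$$

Thus $k'\le0$, and

$$
w=\frac{-uk'}{\alpha-1}\Big[(2-s)u^{\lambda-1}+(s-1)g'\Big]\ge0 .
$$

Both cases contradict $w<0$. ∎

When $\alpha=\beta<1/2$, the function $f$ is a multiple of $|t^\alpha-1|^{1/\alpha}$, the familiar convex generator of Matusita's divergence.

### A.2 Proof of Proposition 3.3

For $\rho>0$, direct substitution gives

$$
D(\rho u,v)=\rho^\lambda D(u,v)+\ell_\rho(u,v),\qquad \ell_\rho(u,v)=\frac{\rho-\rho^\lambda}{1-\lambda}u+\frac{1-\rho^\lambda}{\lambda}v,\tag{8}
$$

where the coefficient of $u$ is $\rho\ln\rho$ if $\lambda=1$. Consequently,

$$
D(u,v)=\sup_{\rho>0}\{-\rho^{-\lambda}\ell_\rho(u,v)\},\qquad u,v\ge0.\tag{9}
$$

The supremum is attained at $\rho=v/u$ when $u,v>0$. On the axes it is approached as $\rho\to0$ or $\rho\to\infty$.

We may assume $H<\infty$. With $t=\rho^{1/s}$, (8) yields

$$
\rho^\lambda H+\ell_\rho(X-c,Y-c)=\int D\big((tp)^s,q^s\big)-cD(\rho,1).\tag{10}
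$$

By (9), it suffices to show that the right side is positive, or nonnegative in the quadratic case. If $c=0$ this is clear, because $tp=q$ would force $t=1$ and $p=q$.

If $c>0$, then $c=a$ and Lemma A.5(1) applies. We use the supporting line argument for $f$-divergences [Csiszár, 1967]. Let $F(\xi,\eta)=D(\xi^s,\eta^s)^{1/s}$, which equals $\eta f(\xi/\eta)$ for $\eta>0$. If $\sigma$ is a subgradient of $f$ at $t$, then

$$
F(\xi,\eta)\ge\eta f(t)+\sigma(\xi-t\eta),\qquad \xi,\eta\ge0.\tag{11}
$$

When $f$ is strictly convex, (11) is strict unless $\xi=t\eta$. For $\eta=0$ this holds because the limiting slope of $f$ exceeds $\sigma$.

Substituting $(\xi,\eta)=(tp,q)$ and integrating gives $\int F(tp,q)\ge f(t)$, strictly outside the quadratic case. By scaling and monotone convergence, the bound $\int p^s\ge a$ implies $\int\varphi^s\ge a(\int\varphi)^s$ for every measurable $\varphi\ge0$. Hence

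$$
\int D\big((tp)^s,q^s\big)\ge a\Big(\int F(tp,q)\Big)^s\ge af(t)^s=cD(\rho,1),
$$

with the required strictness. ∎

### A.3 Proofs of Theorem 3.2 and Corollary 3.4

*Sufficiency.* Outside the quadratic case, combine Proposition 3.3 with Lemma A.1. In the quadratic case, (2) gives $Z-c\le\sqrt{(X-c)(Y-c)}$. Strict convexity of $\Phi$ then gives $d>0$ if $X\ne Y$. If $X=Y$, then $Z<X$ and monotonicity suffices.

*Necessity.* Lemmas A.2 and A.3 give monotonicity and convexity unless $c\ne c_0$. That happens only when $s>2$ and $\mu$ is finite.

In that case, fix $x\in J$. From an infinite disjoint family in $\mathcal E$, choose $E$ so small that $\mu(E^c)^{1-s}<x$. Lemma A.2, applied on $E^c$, gives a density $p$ that vanishes on $E$ and has $\int p^s=x$. Let $p_\tau=(1-\tau)p+\tau U_E$. The triple of $(p_\tau,p_{2\tau})$ is

$$
x\,S\big((1-\tau)^s,(1-2\tau)^s\big)+O(\tau^s).
$$

Since $s>2$, we get $X-Y=sx\tau+o(\tau)$ and $H=\frac12xs^2\tau^2+o(\tau^2)$. Lemma A.4 with $\theta=\ln$ shows that $\psi(e^t)$ is convex.

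In the quadratic case, let $x>y$ in $J$ and take $p$ with $\int p^2=x$. Put $q=rp+(1-r)U_{\mathcal A}$, where $r=\sqrt{(y-c)/(x-c)}$. Then $Y=y$ and $Z-c=\sqrt{(x-c)(y-c)}$. Validity gives the strict midpoint inequality for $\Phi$, so $\Phi$ is strictly convex. ∎

*Proof of Corollary 3.4.* Only sufficiency needs proof. Let $p\ne q$. If $X=Y$, then $H>0$ gives $d>0$. Otherwise, (2) gives

$$
\Delta_\psi(X,Y,H)\ge\Delta_0:=\Delta_\psi\big(X,Y,D(X-c,Y-c)\big).
$$

Suppose $X,Y>c$. The assumptions and continuity ensure that $\Phi$ is convex on an interval containing the points corresponding to $X$, $Y$ and (4). Hence $\Delta_0\ge0$. Outside the quadratic case the displayed inequality is strict, and in the quadratic case $\Delta_0>0$.

If $X=c<Y$, then $\Delta_0=[\psi(Y)-\psi(c)]/\lambda>0$. If $Y=c<X$, then $H<\infty$ forces $\lambda<1$, and $\Delta_0=[\psi(X)-\psi(c)]/(1-\lambda)>0$. ∎

### A.4 Proofs of Theorems 3.1 and 3.5

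Let $s=1$. If $\alpha\beta=0$, then $d=\psi'(1)H$. Otherwise $d=[\psi(1)-\psi(Z)]/(\alpha\beta)$, where $Z=1-\alpha\beta H$. For disjoint $E,F\in\mathcal E$, the pair $p=U_E$, $q=rU_E+(1-r)U_F$ has $Z=r^\beta$. So, for $p\ne q$, the range of $Z$ is exactly $[0,1)$ if $\alpha\beta>0$, and exactly $(1,\infty)$ if $\alpha\beta<0$. This proves Theorem 3.1.

The conditions of Theorem 3.5 give $\alpha^2d\ge\psi'(1)(\ln\int e^R-\int R)$. This is positive by Jensen's inequality, because $R$ is nonconstant when $p\ne q$.

Conversely, every two-valued $R$ that takes both signs arises from a pair of densities. Indeed, one can choose a positive two-step density $q$ with $\int qe^{R/\alpha}=1$, and put $p=qe^{R/\alpha}$. Choosing such an $R$ with $\int e^R=1$ gives $\int R<0$, and hence $\psi'(1)>0$. For $x\ne1$, take $R=\ln x$ off a set $E$ and $R=-\ln x$ on $E$. Letting $\mu(E)\to0$ gives the remaining inequality. ∎

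### A.5 Proof of Theorem 3.6

*Part 1.* Fix a positive nonconstant step density $p$, and let $q=1+\tau(p-1)$ with $\tau\downarrow0$. Then $X>1$ is fixed, $H$ stays bounded, $Z\to\int p^\alpha>1$, and $Y$ tends to 1 from above. For $\psi(x)=\ln(x-1)$, the term $\psi(Y)/\lambda$ in (1) tends to $-\infty$, while the other terms stay bounded.

*Part 2.* With $A=B=0$, we have $w(u)=(1-s/2)(u-1)^2+O(|u-1|^3)$. So $f(t)=D(t^s,1)^{1/s}$ is strictly convex near 1. It is also $C^1$ there with $f(1)=f'(1)=0$, since $2/s>1$. Outside this neighborhood, $f(t)\ge\varepsilon(1+t)$ for some $\varepsilon>0$.

It follows that the strict form of (11) holds for all $t$ sufficiently close to 1. The proof of Proposition 3.3, with $\rho=(Y-1)/(X-1)$, then gives

$$
H>D(X-1,Y-1)\quad\text{if }p\ne q\text{ and }\frac{Y-1}{X-1}\text{ is sufficiently close to }1.\tag{12}
$$

Fix $\bar x\in J$ and a small $\delta>0$. Let $\psi(x)=\ln(x-1)$ on $I=[\bar x-\delta,\bar x+\delta]$. Extend it continuously and affinely, with slope $1/(\bar x+\delta-1)$ on the left and a large slope $K$ on the right. Then $\psi$ is a strictly increasing convex function of $\ln(x-1)$. Replacing $\psi$ by its chord on $I$ gives a strictly increasing convex function $\psi_1\le\psi$.

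Take $p\ne q$ with $X,Y,Z\in J$. In the notation of (3), $H>0$ means $x_0<\kappa x_1+(1-\kappa)x_2$. There are three cases.

- If $x_0\notin I$, then $\psi(x_0)=\psi_1(x_0)<\kappa\psi_1(x_1)+(1-\kappa)\psi_1(x_2)$. So (3) is positive.
- If $x_0\in I$ and $x_1,x_2\le\bar x+2\delta$, then $x_1,x_2=\bar x+O(\delta)$, with a constant depending only on $\kappa$. For small $\delta$, (12) and Lemma A.1 show that (3) is positive.
- If $x_0\in I$ and $\max(x_1,x_2)>\bar x+2\delta$, then (3) is at least $\min(\kappa,1-\kappa)K\delta-C$. Here $C$ is independent of $K$ and of the pair, so this is positive for large $K$.

Hence $\psi$ is valid. ∎

### A.6 Proof of Theorem 3.7

We use the method of supporting functions and contact sets for moment problems [Kemperman, 1968]. The terms $S(u,v)$ play the role of the "masses at infinity" in Pinelis [2018]. Since $\mu$ is nonatomic, every Borel probability law on $[0,\infty)^2$ with mean $(1,1)$ is the law of a pair of densities. We define the triple of any law by the same integrals as before. By mixing laws, the set of attained triples is convex.

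*Step 1: Necessity.* Let $\nu$ have mean $(1,1)$ and a finite triple $T$, and let $u,v>0$. Mix $\nu$ with a mass $\varepsilon$ at $((u/\varepsilon)^{1/s},(v/\varepsilon)^{1/s})$. The mixture has the triple $(1-\varepsilon)T+S(u,v)$, and its mean tends to $(1,1)$ because $s>1$. By (8) and homogeneity, dividing each coordinate by its mean changes the triple by $o(1)$. Hence

$$
T+S(u,v)\ \text{is a limit of attained triples.}\tag{13}
$$

Condition 1 follows from Lemmas A.2 and A.3. Condition 2 holds because $T(m,r)$ is attained. Condition 3 follows from (13) and continuity.

*Step 2: Reduction of sufficiency.* Let $\Gamma(x,y)=\inf\{h:(x,y,h)\text{ is attained}\}$. This function is convex, and it is finite on $J^2$ by Lemma A.2. We claim that, for $x\ne y$ in $J$, one of the following holds.

- (a) $(x,y,\Gamma(x,y))=T(m,r)$ for some $0<m<r<1$.
- (b) The infimum is not attained, and $(x,y,\Gamma(x,y))$ equals $(1,1,0)+S(u,v)$ or $T(m,r)+S(u,v)$ with $u,v>0$. The second form occurs only if $s<2$.

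The claim implies sufficiency. Indeed, let $p\ne q$ have the triple $(x,y,h)$, with $x,y,Z\in J$. If $x=y$, monotonicity gives $d>0$. In case (a), $\Delta_\psi(x,y,h)\ge\Delta_\psi(x,y,\Gamma)>0$ by condition 2. In case (b), $\Delta_\psi(x,y,h)>\Delta_\psi(x,y,\Gamma)\ge0$ by condition 1 or 3.

*Step 3: A limiting law.* Fix $x\ne y$ and a subgradient $(A,B)$ of $\Gamma$ at $(x,y)$. Every attained triple satisfies

$$
H-AX-BY\ge V_0:=\Gamma(x,y)-Ax-By .
$$

For triples with $X=1$ or $Y=1$, this follows by mixing and taking limits. Applying the inequality to (13) and scaling $(u,v)$ gives $D(u,v)\ge Au+Bv$. Thus

$$
L(\xi,\eta)=D(\xi^s,\eta^s)-A\xi^s-B\eta^s
$$

is nonnegative on the closed quadrant. Lemma A.5(2) applies to it, with $k(u)=D(u,1)-Au-B$.

Choose laws $\nu_n$ with mean $(1,1)$ and triples $(x,y,h_n)$, where $h_n\to\Gamma(x,y)$. If the infimum is attained, choose a constant sequence. Since the $s$-th moments are bounded and $s>1$, a subsequence converges weakly to a law $\nu$ with mean $(1,1)$. By lower semicontinuity, its triple $T$ is finite and $\int L\,d\nu\le V_0$. Hence $\int L\,d\nu=V_0$.

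Write $(x,y,\Gamma(x,y))=T+(\bar u,\bar v,\gamma)$. Then $\bar u,\bar v\ge0$ and $\gamma=A\bar u+B\bar v$. Lower semicontinuity applied to $D(\rho\xi^s,\eta^s)$, together with (8), gives $\rho^\lambda\gamma+\ell_\rho(\bar u,\bar v)\ge0$ for every $\rho$. By (9), $\gamma\ge D(\bar u,\bar v)\ge A\bar u+B\bar v$. Therefore

$$
\gamma=D(\bar u,\bar v),\qquad L(\bar u^{1/s},\bar v^{1/s})=0.\tag{14}
$$

*Step 4: The contact set.* For $\zeta\in(0,\infty)^2$, let $V(\zeta)$ be the infimum of $\int L$ over laws with mean $\zeta$ and a finite triple. Then $V$ is convex, $0\le V\le L$, and $V(1,1)=V_0$. Let $\Lambda$ be an affine function supporting $V$ at $(1,1)$. Taking limits at the boundary, $\Lambda\le L$ on the closed quadrant. Since $\int(L-\Lambda)\,d\nu=0$, the law $\nu$ is concentrated on $C=\{L=\Lambda\}$.

Consider a point $(\xi,0)$ with $\xi>0$. If $\beta\le0$, then $L=\infty$ there. If $0<\beta<1$, then $L$ has slope $-\infty$ in the $\eta$ direction. In both cases $L(\xi,0)>0$ and $(\xi,0)\notin C$. Because $\nu$ has mean $(1,1)$, the set $C$ must contain an interior point.

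Suppose that $L$ vanished at an interior point of $C$. Its gradient would vanish there too, so $\Lambda\equiv0$. By strict convexity of $k$, the zero set of $L$ would be a single ray. This ray would contain the support of $\nu$, hence $(1,1)$, and also $(\bar u^{1/s},\bar v^{1/s})$. That gives $x=y$, a contradiction.

So $L(\zeta)>0$ at every interior $\zeta\in C$. It follows that the origin is not in $C$, since otherwise $(L-\Lambda)(\tau\zeta)=(\tau^s-\tau)L(\zeta)<0$ for $0<\tau<1$.

Next suppose that $C$ had two interior points. The Hessian of $L$ is positive semidefinite at both, and hence along the segment joining them, by Lemma A.5(2). Therefore $L=\Lambda$ on the segment, and the Hessian is singular along it. By the same lemma, the segment lies on a ray. This is impossible, because $L$ is strictly convex along any ray on which it is positive. Thus $C$ has exactly one interior point $(\xi_2,\eta_2)$. Put $u_2=(\xi_2/\eta_2)^s$.

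*Step 5: Proof of the claim.* If $\nu$ is a point mass, then $T=(1,1,0)$, so $\bar u=x-1>0$ and $\bar v=y-1>0$.

Otherwise $C$ contains a point $(0,\eta_1)$ with $\eta_1>0$. The derivatives of $L$ in $\eta$ agree at the two contact points. Since $\tilde k$ is strictly decreasing and $\tilde k(0+)=k(0)$, this gives

$$
\eta_1^{s-1}k(0)=\eta_2^{s-1}\tilde k(u_2)<\eta_2^{s-1}k(0).\tag{15}
$$

Hence $k(0)>0$, the value $\eta_1$ is unique, and $\eta_1<\eta_2$. Let $m\in(0,1)$ be the mass of $\nu$ at $(\xi_2,\eta_2)$. The mean constraints give $\xi_2=1/m$ and $r:=m\eta_2\in(m,1)$, so $T=T(m,r)$. Moreover, $L$ is positive on both axes away from the origin. By (14), $\bar u$ and $\bar v$ are either both zero or both positive.

If both are zero, we are in case (a). Whenever both are positive, the infimum is not attained, by our choice of $\nu_n$.

Finally, suppose that $s=2$, that $\nu$ has two atoms, and that $\bar u,\bar v>0$. Then $k$ vanishes at $u_*=\bar u/\bar v$, so $w(u_*)=\tilde k(u_*)=0$. By (6), $w$ is strictly increasing. Since $w(u_2)\ge0$, we get $u_2\ge u_*$ and hence $\tilde k(u_2)\le0$. This contradicts (15), and the claim is proved. ∎

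### A.7 Proof of Corollary 3.8

Write $\theta=\theta_\alpha$ and $m=1/x$. For $T(1/x,r)$ we have

$$
X=x,\qquad Y=xr^2+\frac{x(1-r)^2}{x-1},\qquad Z=xr^\beta .
$$

*Necessity.* Put $r=1-\tau$. Then $X-Y=2x\tau+O(\tau^2)$ and, since $\alpha=2\lambda$,

$$
H=2x^2\tau^2\Big[\frac1x+\frac1{\alpha x(x-1)}\Big]+o(\tau^2).
$$

The bracket equals $-\theta''(x)/\theta'(x)$, so Lemmas A.2 and A.4 apply.

*Sufficiency.* By Lemma A.1, it is enough to show that $\theta$ is valid. Condition 1 of Theorem 3.7 holds because $(x-1)\theta'(x)=(1-1/x)^{1-1/\alpha}$ is positive and increasing.

For condition 2, let $M(r)=\Delta_\theta(T(1/x,r))$, so that $M(r)\to0$ as $r\uparrow1$. Put $\sigma=(xr-1)/(x-1)\in(0,1)$. Then $Y-1=(x-1)\sigma^2$ and $dY/dr=2x\sigma$. Differentiating (1) gives, also when $\lambda=1$,

$$
M'(r)=\frac{2x}{\lambda}\Big[\sigma\theta'(Y)-r^{1-\alpha}\theta'(Z)\Big].
$$

Since $\theta'(t)^{-\alpha}=t^{\alpha-1}(t-1)$, the inequality $M'(r)<0$ is equivalent to

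$$
(xr^2)^{\alpha-1}(xr^\beta-1)<Y^{\alpha-1}(x-1)\sigma^\beta .
$$

Here $xr^2<Y$. Also $r=\frac1x+\frac{x-1}{x}\sigma$, and $t^\beta$ is convex because $\beta\le0$. Hence $0<xr^\beta-1\le(x-1)\sigma^\beta$. Thus $M'<0$, and so $M>0$ on $(1/x,1)$. ∎
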